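# How Much Covariate Information Can Optimal Transport Bounds Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on a moment of the joint distribution of potential outcomes are found by solving an optimal transport problem in each covariate cell. This paper asks how much of the information in a covariate must show up in those bounds. Suppose outcomes are continuously distributed, and a covariate $X$ has Le Cam deficiency $\delta\le 1/2$ relative to a covariate $W$ with $M$ values. I show that for some cost function with values in $[0,1]$, the bound based on $X$ is looser than the bound based on $W$ by at least a constant multiple of
$$\frac{\delta}{\sqrt{M\min\{M,\log(1/\delta)\}}}.$$
This order is optimal for every $M$ and $\delta$. The largest possible ratio of the deficiency to the loss in the bounds is exactly $M-1$. When $X$ is a discretization of $W$, the dependence on the number of cells improves to logarithmic but does not disappear.

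## 1 Introduction

An experiment reveals how each potential outcome is distributed within each covariate cell, and leaves open how the two outcomes are paired. Ober-Reynolds (2023) shows that, with finitely many cells, the sharp bounds on a moment $E[c(Y_1,Y_0)]$ are averages of optimal transport values. The bounds therefore depend on which covariate is recorded and how it is binned. That paper notes two extremes: an independent covariate changes nothing, and a covariate that determines one outcome gives point identification.

This paper studies the range between those extremes. Suppose that using $X$ in place of $W$ loosens no bound by more than $\Gamma$, over all cost functions with values in $[0,1]$. How much information about the outcomes can have been lost?

For statistical decision problems, the corresponding question has an exact answer. The largest loss of expected payoff equals the deficiency $\Delta$, which is the error of the best simulation of $W$ from $X$ (Le Cam, 1964). Choosing dual potentials in each cell is a decision problem, so $\Gamma\le\Delta$. Because the class of costs is so large, one might expect the reverse inequality up to a constant.

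I show that the reverse inequality fails, and find what replaces it. If $W$ takes $M$ values, then $\Delta\le(M-1)\Gamma$, and equality can hold for every $M$. The main result, theorem 4.2, gives the smallest $\Gamma$ compatible with each deficiency $\delta\le1/2$, up to absolute constants. It is of order $\delta/\sqrt{M\log(1/\delta)}$ until $\delta$ falls to $e^{-M}$, and of order $\delta/M$ below that. Thus $X$ can be useless for a prediction that $W$ makes perfectly, while its bounds on every parameter are at most $O(M^{-1/2})$ looser.

The results add to the literature on covariate-assisted bounds. That conditioning weakly tightens bounds is well known; see Fan and Park (2010) and Firpo and Ridder (2019) for the distribution of treatment effects, and Ober-Reynolds (2023), Ji, Lei and Spector (2023) and Lin et al. (2025) for general costs. Closest in spirit is Deja (2026), who computes the width lost by compressing a covariate into strata when bounding probabilities of causation. These papers fix the parameter and compare a covariate with a coarsening of it. Here the covariates need not be nested, and the comparison covers the whole parameter class.

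The results also relate to the comparison of experiments (Blackwell, 1953; Torgersen, 1991), including comparisons over restricted classes of decision problems (Chen, 2025). The proofs borrow several tools: purification (Dvoretzky, Wald and Wolfowitz, 1951), the random orderings of Shapley (1953), Riesz products, and the inner product statistic used in tracing attacks (Dwork et al., 2015). The factor $\min\{M,\sqrt{M\log(1/\delta)}\}$ also appears, with a different meaning for $\delta$, in the passage from pure to approximate differential privacy (Steinke and Ullman, 2016). No result from that literature is used.

Section 2 defines the two measures of information loss, and section 3 collects the facts about optimal transport that connect them. Section 4 states the main results. Section 5 treats discretization and outcomes with atoms, and section 6 concludes. Proofs are in the appendices.

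## 2 Setting and measures of information loss

### 2.1 Setting

Let $Y_1$ and $Y_0$ be the potential outcomes, and let $X$ and $W$ be two covariates. Write $s_x=P(X=x)$ and let $P_{d|x}$ be the distribution of $Y_d$ given $X=x$. The same notation is used for $W$. A *cell* is a value of either covariate that has positive probability.

**Assumption 1 (Setting).** *The outcomes take values in a compact set $\mathcal Y\subset\mathbb R$. The covariates $X$ and $W$ are finitely supported. Every $P_{d|x}$ and $P_{d|w}$ has a continuous cumulative distribution function.*

Assumption 1 is maintained except in section 5.2. Unless other labels are given, the cells of $W$ are elements of $[M]=\{1,\dots,M\}$, where $M\ge2$.

A randomized experiment identifies the cell probabilities and the conditional marginals. With noncompliance and a monotone instrument, they are identified for compliers (Imbens and Angrist, 1994; Abadie, 2003), and all probabilities below should then be read as conditional on compliance.

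Let $\Pi(P_1,P_0)$ be the set of couplings of $P_1$ and $P_0$, and write $P(f)=\int f\,dP$. For a researcher who records only $X$, the identified set for the distribution of $(Y_1,Y_0)$ is
$$\mathcal I(X)=\Big\{\sum_x s_x\pi_x\;:\;\pi_x\in\Pi(P_{1|x},P_{0|x})\Big\}.$$
With $OT_c(P_1,P_0)=\inf_{\pi\in\Pi(P_1,P_0)}\pi(c)$, the sharp bounds on $E[c(Y_1,Y_0)]$ are
$$\theta_c^L(X)=E\big[OT_c(P_{1|X},P_{0|X})\big],\qquad \theta_c^H(X)=1-\theta^L_{1-c}(X).$$
See Ober-Reynolds (2023, section 4).

### 2.2 Measures of information loss

**Definition 2.1 (Gap).** The *gap* of $X$ relative to $W$ is
$$\Gamma=\Gamma(X,W)=\sup_c\big\{\theta_c^L(W)-\theta_c^L(X)\big\},$$
where $c$ ranges over all Lipschitz functions from $\mathcal Y^2$ to $[0,1]$.

Replacing $c$ with $1-c$ shows that $\Gamma$ is also the largest loss in an upper bound.

For a Markov kernel $K(w\mid x)$, let $W^K$ be drawn from $K(\cdot\mid X)$, independently of the outcomes given $X$. Let $\mathcal L$ denote the law of a random vector, and let $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

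**Definition 2.2 (Deficiency).** The *deficiency* of $X$ relative to $W$ is
$$\Delta=\Delta(X,W)=\min_K\sum_{d=0}^1\big\|\mathcal L(Y_d,W)-\mathcal L(Y_d,W^K)\big\|.$$

This is the prior-weighted form of Le Cam's deficiency, with one kernel serving both treatment arms. It measures how closely data on $W$ can be imitated using $X$.

The deficiency is also a loss of payoff. Take Borel functions $u,v:\mathcal Y\to[0,1]^M$, and let action $k\in[M]$ pay $u_k(Y_1)+v_k(Y_0)$. Define
$$a_k(x)=P_{1|x}(u_k)+P_{0|x}(v_k),\qquad V_{u,v}(X)=E\big[\max_k a_k(X)\big],\tag{1}$$
and define $a_k(w)$ and $V_{u,v}(W)$ in the same way. The next lemma is Le Cam's criterion in this setting.

**Lemma 2.1.** $\Delta=\sup_{u,v}\{V_{u,v}(W)-V_{u,v}(X)\}$.

The gap has two further interpretations.

**Lemma 2.2.**

(i) *$\Gamma=\sup_{\pi\in\mathcal I(X)}\min_{\pi'\in\mathcal I(W)}\|\pi-\pi'\|$. Allowing all Borel costs $c:\mathcal Y^2\to[0,1]$ in definition 2.1 does not change $\Gamma$.*

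(ii) *The supremum over such Borel costs of the excess width $[\theta^H_c(X)-\theta^L_c(X)]-[\theta^H_c(W)-\theta^L_c(W)]$ lies between $\Gamma$ and $2\Gamma$.*

So $\Gamma$ controls discontinuous parameters, such as the share who benefit, along with smooth ones, such as the variance of treatment effects.

**Example 2.1 (A random digit).** Let $Y_1$ and $Y_0$ be independent and uniform on $[0,1]$. Let $\xi\in\{-1,1\}^m$ list the first $m$ binary digits of $Y_1$, coded as signs. The covariate $W=(k,\xi_k)$ reports one digit, at a uniformly random position $k$. The covariate $X=\{\xi,-\xi\}$ reports all the digits up to a common sign.

A person who sees $W$ can name a digit with certainty. A person who sees $X$ can only guess, and $\Delta=1/2$. Nevertheless, appendix C shows that $\Gamma\le1/(2\sqrt m)$.

## 3 Optimal transport

This section gives one device for bounding $\Gamma$ from below and one for bounding it from above.

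The first device allows the outcomes to be recoded at random. For a kernel $\nu$ from $\mathcal Y$ to a finite set, write $P\nu=\int\nu(y)\,dP(y)$.

**Lemma 3.1 (Recoding).** *Let $A$ be finite, let $\kappa:A^2\to[0,1]$, and let $\nu_1,\nu_0$ be Markov kernels from $\mathcal Y$ to $A$. There is a Borel cost $c:\mathcal Y^2\to[0,1]$ such that, in every cell of $X$ or $W$ with marginals $(P_1,P_0)$,*
$$\{\pi(c):\pi\in\Pi(P_1,P_0)\}=\{\pi(\kappa):\pi\in\Pi(P_1\nu_1,P_0\nu_0)\}.$$
*Consequently,*
$$\Gamma\ge E\big[OT_\kappa(P_{1|W}\nu_1,P_{0|W}\nu_0)\big]-E\big[OT_\kappa(P_{1|X}\nu_1,P_{0|X}\nu_0)\big].$$

The second device uses duality. For Lipschitz $c:\mathcal Y^2\to[0,1]$,
$$OT_c(P_1,P_0)=\max\{P_1(\varphi)-P_0(\psi)\;:\;\varphi(y_1)-\psi(y_0)\le c(y_1,y_0)\text{ for all }y_1,y_0\}.$$
The maximum is over continuous pairs, and it is attained by a pair with values in $[0,1]$ (Villani, 2009, theorem 5.10; Villani, 2003, remark 1.13). Fix such a pair $(\varphi_w,\psi_w)$ for each cell of $W$, and stack them as $\boldsymbol\varphi,\boldsymbol\psi:\mathcal Y\to[0,1]^M$. Then
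$$\theta^L_c(W)=E[\varphi_W(Y_1)]-E[\psi_W(Y_0)].\tag{2}$$

Call $\Theta:[0,1]^M\to\mathbb R$ **admissible** if $\Theta(p)-\Theta(p')\le\max_w(p_w-p'_w)$ for all $p,p'$. For admissible $\Theta$, the pair $(\Theta\circ\boldsymbol\varphi,\Theta\circ\boldsymbol\psi)$ satisfies the dual constraint. Any choice of an admissible $\Theta_x$ for each cell of $X$ therefore gives
$$\theta^L_c(X)\ge E[\Theta_X(\boldsymbol\varphi(Y_1))]-E[\Theta_X(\boldsymbol\psi(Y_0))].\tag{3}$$

Weighted averages are admissible, and they correspond to simulating $W$ from $X$. Many nonlinear maps are admissible too. The maximum and minimum are the familiar cases, from the lattice structure of dual solutions (Shapley and Shubik, 1971). These nonlinear maps are the reason $\Gamma$ can be much smaller than $\Delta$.

## 4 Comparison of the gap and the deficiency

**Theorem 4.1 (Sharp linear comparison).** *If $W$ takes at most $M$ values, then*
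$$\Gamma\le\Delta\le(M-1)\,\Gamma.$$
*For every $M\ge2$ there is a distribution satisfying assumption 1 with $\Delta=(M-1)\Gamma>0$.*

Le Cam's identity $\Gamma=\Delta$ thus holds for binary $W$, and can fail as soon as $W$ takes three values. The two measures always vanish together. The distributions that attain the factor $M-1$ have a very small deficiency, however, and a larger deficiency is harder to hide. To quantify this, define
$$\omega(M,\delta)=\inf\big\{\Gamma(X,W)\;:\;W\text{ takes at most }M\text{ values and }\Delta(X,W)\ge\delta\big\}.$$
The infimum is over all distributions satisfying assumption 1, with no limit on the number of values of $X$.

**Theorem 4.2 (Sharp modulus).** *For every $M\ge2$ and $0<\delta\le1/2$,*
$$\frac1{56}\cdot\frac{\delta}{\sqrt{M\min\{M,\log(1/\delta)\}}}\;\le\;\omega(M,\delta)\;\le\;12\cdot\frac{\delta}{\sqrt{M\min\{M,\log(1/\delta)\}}}.$$

The lower bounds on $\Gamma$ come from representing a decision problem with $M$ actions as a transport problem. Transport around a cycle of length $M$ represents it exactly, but scales payoffs by $1/(M-1)$. Transport on the subsets of $[M]$, ordered by inclusion, is more efficient. There the dual solutions are monotone Boolean functions, and the Shapley value turns each of them into a mixed action. Accepting an error of order $e^{-r/2}$ in the payoffs improves the scale factor to order $1/\sqrt{Mr}$.

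The upper bounds show that no cost function does better by more than a constant. They use (3) to convert the dual solutions for $W$ into dual feasible pairs for $X$, in refinements of example 2.1.

*Remark 4.1.* The two halves of theorem 4.2 have different scope. In the examples, the loss is small for every parameter at once, including all those considered by Ober-Reynolds (2023). The lower bound says only that some parameter suffers. Its cost function depends on the distribution and may oscillate rapidly.

## 5 Extensions

### 5.1 Discretized covariates

In applications, $X$ is often obtained by merging cells of $W$. Every bound is then weakly looser under $X$, and a given deficiency forces a much larger gap. The relevant count is now the number of cells that remain.

**Theorem 5.1 (Discretization).**

(i) *Suppose $X$ is a function of $W$ with at most $N$ values, and $\Delta>0$. Then, however many values $W$ takes,*
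$$\Gamma\ge\frac{\Delta^2}{1420\,\log_2(16N/\Delta)}.$$

(ii) *For every integer $T\ge2$, there is a distribution satisfying assumption 1 in which $X$ is a function of $W$, $W$ takes at most $2T(2T^2)^T$ values, $\Delta=1/2$, and $\Gamma\le3/(2T)$.*

Among discretizations with at most $N$ cells and deficiency $1/2$, the smallest gap therefore lies between constant multiples of $1/\log N$ and $\log\log N/\log N$ for large $N$. I have not removed the factor $\log\log N$ separating these rates. Part (ii) does show that, even for discretizations, $\Gamma\to0$ does not imply $\Delta\to0$.

### 5.2 Outcomes with atoms

The lower bounds need continuous distributions. A single mass point, such as zero earnings, is enough to break them.

Let $X$ be constant, and let $P_{d|w}=(1-t_w)e_0+t_wQ_d$. Here $e_0$ is the point mass at zero, $Q_d$ is continuous, and $t_w\in(0,1/2]$ varies with $w$. Since $W$ is not independent of $Y_1$, the deficiency is positive.

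Given $\pi\in\mathcal I(X)$, define
$$\pi_w=e_{(0,0)}+\frac{t_w}{E[t_W]}\big(\pi-e_{(0,0)}\big).$$
Away from the origin, $\pi_w$ is nonnegative and has mass at most $2t_w\le1$. It is therefore a probability distribution, and its marginals are $P_{1|w}$ and $P_{0|w}$. Since $\sum_ws_w\pi_w=\pi$, it follows that $\mathcal I(X)\subseteq\mathcal I(W)$ and $\Gamma=0$.

## 6 Conclusion

With continuous outcomes, any loss of covariate information loosens some optimal transport bound, but the effect can be far smaller than the loss. For a covariate with $M$ cells, this paper finds the exact worst-case ratio, and the worst-case effect at each deficiency up to $1/2$ within absolute constants. Two covariates that give similar bounds are therefore not necessarily close substitutes for other purposes.

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics* 113.

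Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Chen, K. (2025). Experiments in the linear convex order. arXiv:2502.06530.

Deja, M. (2026). Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116.

Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1.

Dwork, C., A. Smith, T. Steinke, J. Ullman and S. Vadhan (2015). Robust traceability from trace amounts. *Proceedings of FOCS*.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Firpo, S. and G. Ridder (2019). Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics* 213.

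Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35.

Lin, S., Z. Gao, J. Blanchet and P. Glynn (2025). Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.

Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution of potential outcomes with optimal transport. arXiv:2311.09435.

Shapley, L. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press.

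Shapley, L. and M. Shubik (1971). The assignment game I: the core. *International Journal of Game Theory* 1.

Steinke, T. and J. Ullman (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Appendix: properties of the gap and the deficiency

Two published results are used here.

* **Minimax** (Fan, 1953). Let $f$ be a real function on the product of a compact convex set and a convex set. If $f$ is affine in each argument and continuous in the first, then $\min\sup f=\sup\min f$.
* **Purification** (Dvoretzky, Wald and Wolfowitz, 1951). Given finitely many atomless distributions $P$ on $\mathcal Y$ and a kernel $\nu$ to a finite set, there is a single Borel map whose distribution under each $P$ is $P\nu$.

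*Proof of lemma 2.1.* In the notation of (1), the sum in definition 2.2 equals
$$\sup_{u,v}\Big\{E[a_W(W)]-\sum_xs_x\sum_wK(w\mid x)a_w(x)\Big\}.$$
The minimax theorem gives $\Delta=\sup_{u,v}\{E[a_W(W)]-V_{u,v}(X)\}$. Since $E[a_W(W)]\le V_{u,v}(W)$, the deficiency is at most the supremum in the lemma.

For the converse, take any $(u,v)$ and replace action $w$ with an action that is optimal in cell $w$. This makes $E[a_W(W)]$ equal to the original $V_{u,v}(W)$, and does not raise $V_{u,v}(X)$. ∎

*Proof of lemma 2.2 (i).* Fix $\pi\in\mathcal I(X)$. The set $\mathcal I(W)$ is convex and weakly compact. Also $\|\pi'-\pi\|=\sup_c\{\pi'(c)-\pi(c)\}$, where $c$ ranges over Lipschitz functions with values in $[0,1]$. By the minimax theorem,
$$\min_{\pi'\in\mathcal I(W)}\|\pi'-\pi\|=\sup_c\{\theta^L_c(W)-\pi(c)\}.$$
Taking the supremum over $\pi$ gives the formula. Now let $c$ be Borel with values in $[0,1]$. The formula implies $\theta_c^L(W)\le\pi(c)+\Gamma$ for each $\pi\in\mathcal I(X)$, and hence $\theta^L_c(W)-\theta^L_c(X)\le\Gamma$. ∎

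*Proof of lemma 3.1.* Purify $\nu_d$ with respect to all the $P_{d|x}$ and $P_{d|w}$, obtaining maps $r_d:\mathcal Y\to A$. Set $c(y_1,y_0)=\kappa(r_1(y_1),r_0(y_0))$. A coupling of $P_1$ and $P_0$ pushes forward to a coupling of $P_1\nu_1$ and $P_0\nu_0$. Conversely, any coupling of the latter pair lifts, by drawing $Y_d$ from $P_d$ conditional on the value of $r_d$. This proves the first claim, and the second follows from lemma 2.2 (i). ∎

*Proof of lemma 2.2 (ii).* The excess width is the sum of $\theta^L(W)-\theta^L(X)$ over the two costs $c$ and $1-c$, so it is at most $2\Gamma$.

Any Lipschitz cost is a uniform limit of costs $\kappa(i(y_1),i(y_0))$, where $i$ labels a finite partition of $\mathcal Y$ and $0\le\kappa\le1$. Recode each outcome as its label together with an independent fair coin. Charge $\kappa$ if the two coins agree and $1$ otherwise. In every cell the upper bound is now $1$, attained by making the coins disagree. The lower bound is the same as for $\kappa$, attained by making them agree. By lemma 3.1, some Borel cost has excess width equal to the loss in the lower bound for $\kappa$. The supremum of these losses is $\Gamma$. ∎

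## B Appendix: inequalities valid for all distributions

### B.1 The inequalities in theorem 4.1

*Proof.* In steps:

1. **$\Gamma\le\Delta$.** Let $K$ attain the deficiency, and apply (3) with $\Theta_x(p)=\sum_wK(w\mid x)p_w$. The potentials take values in $[0,1]$, so (2) gives
$$\theta^L_c(X)\ge E[\varphi_{W^K}(Y_1)]-E[\psi_{W^K}(Y_0)]\ge\theta^L_c(W)-\Delta.$$

2. **$\Delta\le(M-1)\Gamma$.** Fix $u,v$. Take $A=[M]$ with indices modulo $M$, and let $\kappa(i,j)=((j-i)\bmod M)/(M-1)$. Define the kernels
$$\nu_1(y)(i)=\frac{1+u_{i-1}(y)-u_i(y)}M,\qquad\nu_0(y)(i)=\frac{1+v_i(y)-v_{i-1}(y)}M.$$
Consider a cell with expected payoffs $a_1,\dots,a_M$, and let $\bar a$ be their average. A coupling of the recoded marginals sends some mass $f_i\ge0$ along each edge $i\to i+1$. Its cost is $\sum_if_i/(M-1)$, and conservation of mass requires
$$f_i-f_{i-1}=(a_{i-1}-a_i)/M.$$
Conversely, any nonnegative solution decomposes into paths and cycles, and so gives a coupling of no greater cost. The nonnegative solutions are $f_i=(t-a_i)/M$ with $t\ge\max_ka_k$. Hence
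$$OT_\kappa=\frac{\max_ka_k-\bar a}{M-1}.$$
By iterated expectations, $E[\bar a(X)]=E[\bar a(W)]$. Lemma 3.1 now gives $V_{u,v}(W)-V_{u,v}(X)\le(M-1)\Gamma$, and lemma 2.1 finishes the proof. ∎

### B.2 The lower bound in theorem 4.2

Let $A$ be the collection of subsets of $[M]$. Call $\alpha:A\to\{0,1\}$ *increasing* if $S\subseteq S'$ implies $\alpha(S)\le\alpha(S')$, and write $\alpha_k(S)=\mathbb 1\{k\in S\}$. For the cost $\kappa(S,S')=\mathbb 1\{S\not\subseteq S'\}$, Strassen's theorem (Villani, 2003, theorem 1.27) gives
$$OT_\kappa(\nu,\nu')=\max_{\alpha\text{ increasing}}\{\nu(\alpha)-\nu'(\alpha)\}.\tag{4}$$

I also use Hoeffding's (1963) inequality for sampling without replacement. If $n\geq1$ numbers are drawn from a list contained in an interval of length one, their sum differs from its mean by more than $s$ with probability at most $2e^{-2s^2/n}$.

**Lemma B.1.** *Let $r\ge4$. There are a probability distribution $\mu$ on $A$ and signed measures $\tau_u$ on $A$ of total mass zero, continuous in $u\in[0,1]^M$, with the following properties.*

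(i) *For each increasing $\alpha$, there are weights $t_k(\alpha)\ge0$ with sum at most one such that $\tau_u(\alpha)\le\sum_kt_k(\alpha)u_k$ for all $u$.*

(ii) *$\tau_u(\alpha_k)\ge u_k-2e^{-r/2}$ for all $u$ and $k$.*

(iii) *$|\tau_u(\{S\})|\le13\sqrt{Mr}\,\mu(\{S\})$ for all $u$ and $S$.*

*Proof.* For $0\le j\le M$, put $n_j=\min\{j,M-j\}$ and $L_j=\sqrt{r(n_j+1)}$. Let $\bar u$ be the average of the $u_k$, and define
$$R(S)=\sum_{k\in S}(u_k-\bar u),\qquad H(s)=\min\{1,(2-s)_+\},\qquad\chi(S)=H\big(|R(S)|/L_{|S|}\big).$$
Let $k_1,\dots,k_M$ be a uniformly random ordering of $[M]$, and let $S_j=\{k_1,\dots,k_j\}$. For $f:A\to\mathbb R$, set
$$\tau_u(f)=E\sum_{j=1}^Mu_{k_j}\,\chi(S_{j-1})\,\big[f(S_j)-f(S_{j-1})\big].$$
This defines a signed measure of mass zero that is continuous in $u$.

1. **Property (i).** Let $t_k(\alpha)=E\sum_j\mathbb 1\{k_j=k\}[\alpha(S_j)-\alpha(S_{j-1})]$, the Shapley value of $k$. The increments are nonnegative and sum to at most one. The claim follows from $u_k\ge0$ and $\chi\le1$.

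2. **Property (ii).** We have $\tau_u(\alpha_k)=u_kE[\chi(S)]$, where $S$ is the set of predecessors of $k$. Given $|S|=j$, the set $S$ is uniform among the $j$-element subsets of $[M]\setminus\{k\}$. The conditional mean of $R(S)$ is $-j(u_k-\bar u)/(M-1)$, whose absolute value is at most $1\le L_j/2$.

   Apply Hoeffding's inequality to the smaller of $S$ and its complement in $[M]\setminus\{k\}$. That set has at most $n_j$ elements, and $R(S)$ is constant if it is empty. Thus $|R(S)|>L_j$ with conditional probability at most $2e^{-r/2}$. Otherwise $\chi(S)=1$.

3. **Property (iii).** The mass of $\tau_u$ at each of $\varnothing$ and $[M]$ is at most one in absolute value. Let $|S|=j$ with $0<j<M$. Given $S_j=S$, the element $k_j$ is uniform on $S$ and $k_{j+1}$ is uniform on its complement. Therefore
$$\begin{aligned}\binom Mj\tau_u(\{S\})&=\frac1j\sum_{k\in S}u_k\chi(S\setminus k)-\frac{\chi(S)}{M-j}\sum_{k\notin S}u_k\\&=\frac{M\chi(S)R(S)}{j(M-j)}+\frac1j\sum_{k\in S}u_k\big[\chi(S\setminus k)-\chi(S)\big].\end{aligned}$$
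Since $sH(s)\le1$ for $s\ge0$, the first term in the last line is at most $2L_j/n_j\le2\sqrt{2r/n_j}$ in absolute value.

   Removing $k$ changes $R$ by at most one. The function $H$ is $1$-Lipschitz, and $s\mapsto H(e^s)$ is $2$-Lipschitz. Using $|n_j-n_{j-1}|\le1$,
$$|\chi(S\setminus k)-\chi(S)|\le\frac1{L_j}+2\Big|\log\frac{L_j}{L_{j-1}}\Big|\le\frac1{L_j}+\frac1{n_j}.$$
Because $r\ge4$, these bounds give $\binom Mj|\tau_u(\{S\})|\le4\sqrt{r/n_j}$.

   So every $|\tau_u|$ is dominated by one measure, whose total mass is
$$2+4\sqrt r\sum_{j=1}^{M-1}n_j^{-1/2}\le2+8\sqrt{2Mr}\le13\sqrt{Mr}.$$
Normalize that measure to obtain $\mu$. ∎

*Proof of the lower bound in theorem 4.2.* Suppose $\Delta\ge\delta$. If $\log(1/\delta)\ge M$, the claim follows from theorem 4.1.

Otherwise, set $r=2\log(16/\delta)\geq4$ and $\lambda=1/(13\sqrt{Mr})$. Fix payoffs $u,v$. By lemma B.1 (iii),
$$\nu_1(y)=\mu+\lambda\tau_{u(y)},\qquad\nu_0(y)=\mu-\lambda\tau_{v(y)}$$
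are Markov kernels. In a cell with marginals $(P_1,P_0)$, equation (4) gives
$$OT_\kappa(P_1\nu_1,P_0\nu_0)=\lambda\max_{\alpha\text{ increasing}}\Big\{\int\tau_{u(y)}(\alpha)\,dP_1(y)+\int\tau_{v(y)}(\alpha)\,dP_0(y)\Big\}.$$
Property (i) bounds this above by $\lambda\max_ka_k$, since the $a_k$ are nonnegative. Property (ii) bounds it below by $\lambda(\max_ka_k-4e^{-r/2})$.

Use the lower bound in the cells of $W$ and the upper bound in the cells of $X$. Lemmas 3.1 and 2.1 then give
$$\Gamma\ge\lambda(\Delta-4e^{-r/2})\ge\frac{3\lambda\delta}4\ge\frac{\delta}{25\sqrt{M\log(16/\delta)}}.$$
Finally, $\delta\le1/2$ implies $\log(16/\delta)\le5\log(1/\delta)$, and $25\sqrt5<56$. ∎

## C Appendix: sharpness

In every example below, $Y_1$ and $Y_0$ are uniform on $[0,1]$, and $Y_0$ is independent of $(Y_1,X,W)$. The covariates are generated from finitely many binary digits of $Y_1$ and auxiliary randomization. All conditional distributions have densities, so assumption 1 holds.

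### C.1 Equality in theorem 4.1

*Proof.* Let $\xi\in\{-1,1\}^M$ list the first $M$ digits of $Y_1$. Write $\bar\xi$ for their average and $\xi_S=\prod_{k\in S}\xi_k$. Let $\mathcal H$ consist of the function $\bar\xi$ and the functions $\xi_S$ with $|S|\ge2$.

Draw $h$ uniformly from $\mathcal H$ and set $X=(h,h(\xi))$. For a constant $\rho\in(0,1/2]$ chosen below, let
$$P(W=k\mid Y_1)=\frac{1+\rho(\xi_k-\bar\xi)}M.$$
The marginal distribution of $W$ is uniform.

1. **The deficiency.** Take $u_k=(1+\xi_k)/2$ and $v=0$. The conditional mean $E[\xi_k\mid X]$ does not depend on $k$. This follows from exchangeability when $h=\bar\xi$, and from independence of $\xi_k$ and $\xi_S$ otherwise. Hence $V_{u,v}(X)=1/2$. Since $E[\xi_W]=\rho(M-1)/M$, lemma 2.1 gives
$$\Delta\ge\frac{\rho(M-1)}{2M}.$$

2. **A pointwise inequality.** For $p\in[0,1]^M$, let $p^\circ_k=p_k-(\max p+\min p)/2$, so that $|p_k^\circ|\le1/2$. Expanding the nonnegative Riesz product $\prod_k(1-2\xi_kp_k^\circ)$ gives
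$$\sum_k\xi_kp^\circ_k\le\frac12+\frac12\sum_{|S|\ge2}(-2)^{|S|}\xi_S\prod_{k\in S}p_k^\circ.$$
Also $\sum_k(\xi_k-\bar\xi)p_k=\sum_k\xi_kp^\circ_k-\bar\xi\sum_kp_k^\circ$. Therefore
$$\sum_k(\xi_k-\bar\xi)p_k\le\frac12+\sum_{h\in\mathcal H}h(\xi)g_h(p),\tag{5}$$
where each $g_h$ is a polynomial in $p^\circ$.

   Write $\operatorname{osc}(q)=\max q-\min q$. Replacing $p$ with $p'$ changes each $p^\circ_k$ by at most $\operatorname{osc}(p-p')$. So there is a constant $L$, depending only on $M$, with $|g_h(p)-g_h(p')|\le L\operatorname{osc}(p-p')$ for all $h$. Choose $\rho\le1/(L|\mathcal H|)$.

3. **The gap.** Let a bar denote the average of a vector's coordinates. In the cell $X=(h,t)$, use
$$\Theta_{h,t}(p)=\bar p+\frac{\rho|\mathcal H|}M\,t\,g_h(p).$$
This map is admissible, because $|t|\le1$ and $\bar q+\operatorname{osc}(q)/M\le\max q$ for every $q\in\mathbb R^M$.

   Fix a Lipschitz cost, and put $C=E[\bar{\boldsymbol\varphi}(Y_1)]-E[\bar{\boldsymbol\psi}(Y_0)]$. Each $h(\xi)$ has mean zero and is independent of $Y_0$. Thus (2) and (3) give
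$$\theta^L_c(W)=C+\frac\rho M E\sum_k(\xi_k-\bar\xi)\varphi_k(Y_1),\qquad\theta_c^L(X)\ge C+\frac\rho ME\sum_hh(\xi)g_h(\boldsymbol\varphi(Y_1)).$$
By (5), $\Gamma\le\rho/(2M)$.

Steps 1 and 3 show that $\Delta>0$ and $\Delta\ge(M-1)\Gamma$. Appendix B.1 gives the reverse inequality. ∎

### C.2 The upper bound in theorem 4.2

**Lemma C.1.** *Let $\xi=\xi(Y_1)\in\{-1,1\}^m$ have mean zero, and let $Y_0$ be independent of $(X,W)$. Suppose $W$ takes values in $[m]\times\{-1,1\}$, with*
$$P(W=(k,\sigma)\mid Y_1)=\frac{1+\rho\sigma\xi_k}{2m}\tag{6}$$
*for some $\rho\in(0,1]$. Suppose the functions $F_x:[-1,1]^m\to\mathbb R$ are $(1/\rho)$-Lipschitz in the $\ell_1$ norm, and that for all $y$ and $z$,*
$$E[F_X(z)\mid Y_1=y]\ge\langle\xi(y),z\rangle,\qquad E[F_X(z)]\le b.\tag{7}$$
*Then $\Gamma\le\rho b/(2m)$.*

*Proof.* For $p\in[0,1]^{2m}$, let $(Dp)_k=p_{k,1}-p_{k,-1}$, and define $\Theta_x(p)=\bar p+\frac\rho{2m}F_x(Dp)$. With $q=p-p'$,
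$$\Theta_x(p)-\Theta_x(p')\le\frac1{2m}\sum_k\big(q_{k,1}+q_{k,-1}+|q_{k,1}-q_{k,-1}|\big)=\frac1m\sum_k\max_\sigma q_{k,\sigma}.$$
So $\Theta_x$ is admissible.

Fix a Lipschitz cost. Let $C=E[\bar{\boldsymbol\varphi}(Y_1)]-E[\bar{\boldsymbol\psi}(Y_0)]$, $Z_1=D\boldsymbol\varphi(Y_1)$ and $Z_0=D\boldsymbol\psi(Y_0)$. Since $W$ is uniform and independent of $Y_0$, equation (2) reads $\theta^L_c(W)=C+\frac\rho{2m}E\langle\xi,Z_1\rangle$. By (3), (7) and the independence of $X$ and $Z_0$,
$$\theta_c^L(X)\ge C+\frac\rho{2m}\big(E[F_X(Z_1)]-E[F_X(Z_0)]\big)\ge C+\frac\rho{2m}\big(E\langle\xi,Z_1\rangle-b\big).\qquad∎$$

For the rest of this subsection, $\xi$ lists the first $m$ digits of $Y_1$, and $W$ is given by (6) with $\rho=2\delta$.

Any $X$ with $E[\xi\mid X]=0$ then has $\Delta=\delta$. Indeed, the payoffs $u_{k,\sigma}=(1+\sigma\xi_k)/2$ and $v=0$ have value $1/2$ under $X$ and $1/2+\delta$ under $W$. A uniform guess of $W$ has simulation error $\delta$.

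The covariate $X=\{\xi,-\xi\}$ satisfies $E[\xi\mid X]=0$. The functions $F_{\{\xi,-\xi\}}(z)=|\langle\xi,z\rangle|$ are $1$-Lipschitz and satisfy (7) with $b=\sqrt m$. For this covariate,
$$\Gamma\le\delta/\sqrt m.\tag{8}$$
The case $\delta=1/2$ is example 2.1. For small $\delta$, a different covariate does better.

**Lemma C.2.** *Suppose $1\le r\le m/4$ and $2\delta\le e^{-8r}$. There is a finitely supported $X$ with $E[\xi\mid X]=0$ and $\Gamma\le2\delta/\sqrt{mr}$.*

*Proof.* Set $\beta=\sqrt{r/m}\le1/2$, $\varepsilon=1/(6r)$ and $B=e^{r+2}/\varepsilon$.

1. **The covariate.** With probability $\varepsilon/(1+\varepsilon)$, let $X=-\xi$. Otherwise, draw $X\in\{-1,1\}^m$ with independent coordinates having means $\varepsilon\xi_k$; call this the noisy branch. The vector $(X_k\xi_k)_k$ is independent of $\xi$ and has mean zero. Since $\xi$ is uniform, $X$ is also uniform and independent of that vector. Hence $E[\xi\mid X]=0$.

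2. **The functions $F_x$.** Define
$$q_x(z)=\prod_k(1+\beta x_kz_k),\qquad h(t)=B\log(1+t/B),\qquad F_x(z)=\frac{(1+\varepsilon)h(q_x(z))-1+\varepsilon}{\varepsilon\beta}.$$
For $t\ge0$ we have $0\le h(t)\le t$, $h(t)\ge t-t^2/(2B)$ and $th'(t)\le B$. Also $|\partial q_x/\partial z_k|\le2\beta q_x$. Therefore
$$\Big|\frac{\partial F_x}{\partial z_k}\Big|\le\frac{2(1+\varepsilon)B}\varepsilon\le84r^2e^{r+2}\le84e^{3r}\le e^{8r}\le\frac1\rho.$$
This is the Lipschitz condition of lemma C.1. Since $E[q_X(z)]=1$, the second condition in (7) holds with $b=2/\beta$.

3. **The noisy branch.** Fix $\xi$ and $z$, and let $E'$ denote expectation in the noisy branch. Put $s_0=\varepsilon\beta\langle\xi,z\rangle$ and $U=e^{-s_0}q_X(z)$. Independence of the coordinates gives
$$E'[q_X(z)]=\prod_k(1+\varepsilon\beta\xi_kz_k),\qquad E'[q_X(z)^2]=\prod_k(1+2\varepsilon\beta\xi_kz_k+\beta^2z_k^2).$$
Use $1+s\le e^s$, together with $1+s\ge e^{s-s^2}$ for $|s|\le1/2$, to obtain
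$$1-\varepsilon^2r\le E'[U]\le1,\qquad E'[U^2]\le e^r.$$
The function $\Psi(s)=E'[h(e^sU)]$ is convex, and $\Psi(0)\le1$. For $s\le1$,
$$\Psi(s)\ge e^s(1-\varepsilon^2r)-\frac{e^{2s+r}}{2B}\ge e^s-\frac{e\varepsilon}6-\frac\varepsilon2\ge e^s-\varepsilon.$$
In particular $\Psi(1)\ge2$, so convexity gives $\Psi(s)\ge1+s$ for $s>1$. Thus $\Psi(s)\ge1+s-\varepsilon$ for every $s$. Taking $s=s_0$,
$$E'[h(q_X(z))]\ge1+\varepsilon\beta\langle\xi,z\rangle-\varepsilon.$$

4. **The gap.** The noisy branch has probability $1/(1+\varepsilon)$, and $h\ge0$ in the other branch. Step 3 therefore gives $E[F_X(z)\mid Y_1]\ge\langle\xi,z\rangle$. Lemma C.1 yields $\Gamma\le2\delta/(m\beta)=2\delta/\sqrt{mr}$. ∎

*Proof of the upper bound in theorem 4.2.* Let $m=\lfloor M/2\rfloor\ge M/3$. Put $r'=\frac18\log\frac1{2\delta}$ and $r=\min\{m/4,r'\}$. Use lemma C.2 if $r\ge1$, and (8) otherwise. In both cases,
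$$\omega(M,\delta)\le\frac{2\delta}{\sqrt{m\max\{r,1\}}}.$$
Now $\log(1/\delta)=8r'+\log2\le9\max\{r',1\}$ and $m/4\ge M/12$. Hence $\max\{r,1\}\ge\min\{M,\log(1/\delta)\}/12$, which gives the constant $2\sqrt{36}=12$. ∎

## D Appendix: discretization

*Proof of theorem 5.1 (i).* In steps:

1. **Reduction to likelihood ratios.** The kernel $K(w\mid x)=P(W=w\mid X=x)$ shows that $\Delta\le\sum_dE\|P_{d|W}-P_{d|X}\|$. By symmetry between the arms, assume the term with $d=1$ is at least $\Delta/2$.

   For each $w$, take a set attaining the corresponding total variation distance. Let $I$ label the finite partition these sets generate, omitting null sets, and let $Q$ be the distribution of the label of $Y_1$. Write $\ell_x$ and $\ell_w$ for the densities of the conditional label distributions with respect to $Q$.

   Evaluate $\ell_X$ and $\ell_W$ at a label drawn from $Q$ independently of $W$. The mean of $\ell_W$ given $X$ and the label is then $\ell_X$. Moreover,
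$$E[\ell_X\mid X]=1,\qquad\ell_X\le1/s_X,\qquad E(\ell_X-\ell_W)_+\ge\Delta/2.$$

2. **A family of recodings.** Fix an integer $t\ge1$ and a number $\gamma>0$. Use the alphabet $I^t\cup\{*_1,*_0\}$, with cost one whenever the two symbols differ and zero otherwise.

   Recode $Y_1$ as $*_1$ with probability $\gamma/(1+\gamma)$. Otherwise, place its label in a uniformly random position among $t-1$ independent draws from $Q$. Recode $Y_0$ as $*_0$ with probability $1/(1+\gamma)$, and otherwise as a draw from $Q^t$.

   In a cell with density $\ell$, the transport value is a total variation distance, equal to
$$1-\frac{Q^t(\min\{\Lambda,\gamma\})}{1+\gamma},\qquad\text{where }\Lambda(i_1,\dots,i_t)=\frac1t\sum_j\ell(i_j).$$
Apply lemma 3.1, multiply by $(1+\gamma)e^{-\gamma}$, and integrate over $\gamma$. Since $\int_0^\infty\min\{s,\gamma\}e^{-\gamma}d\gamma=1-e^{-s}$, the result is
$$E[G_W^t-G_X^t]\le2\Gamma,\qquad\text{where }G_x=Q(e^{-\ell_x/t}),\quad G_w=Q(e^{-\ell_w/t}).$$

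3. **A bound at scale $t$.** Convexity gives $G_W^t-G_X^t\ge tG_X^{t-1}(G_W-G_X)$. Jensen's inequality gives $G_X\ge e^{-1/t}$ and $E[G_W-G_X\mid X]\ge0$. Hence
$$t\,E\big[e^{-\ell_W/t}-e^{-\ell_X/t}\big]\le2e\Gamma.$$
Add the mean-zero term $e^{-\ell_X/t}(\ell_W-\ell_X)$ to the left side. With $s=(\ell_X-\ell_W)/t$, the integrand becomes $te^{-\ell_X/t}(e^s-1-s)$. Since $e^s-1-s\ge s_+^2/2$,
$$E\Big[\frac{(\ell_X-\ell_W)_+^2}t\,\mathbb 1\{\ell_X\le t\}\Big]\le4e^2\Gamma.\tag{9}$$

4. **Summing over scales.** Let $t^*$ be the least power of two that is at least $\max\{\ell_X,1\}$. Then $E[t^*]\le E[2\ell_X+1]=3$.

   Let $\mathcal E=\{s_X\ge\Delta/(4N)\}$. Its complement has probability at most $\Delta/4$, so step 1 gives $E[(\ell_X-\ell_W)_+\mathbb 1_{\mathcal E}]\ge\Delta/4$. On $\mathcal E$ we have $t^*\le8N/\Delta$, so $t^*$ takes at most $\log_2(16N/\Delta)$ values there. The Cauchy–Schwarz inequality and (9) give
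$$\frac{\Delta^2}{16}\le E[t^*]\;E\Big[\frac{(\ell_X-\ell_W)_+^2}{t^*}\mathbb 1_{\mathcal E}\Big]\le12e^2\,\Gamma\log_2(16N/\Delta).$$
Since $192e^2<1420$, the claim follows. ∎

*Proof of theorem 5.1 (ii).* Take the outcomes as in appendix C, and let $t=\lceil2\log_2T\rceil$. From the first $tT+1$ digits of $Y_1$, form blocks $B_1,\dots,B_T\in\{0,1\}^t$ and a sign $\zeta$.

1. **The covariates.** For $1\le j\le T+1$, let $X_j=(B_1,\dots,B_{j-1})$. For $j\le T$ and $k\in\{0,1\}^{t(T-j+1)}$, let
$$\xi^{(j)}_k=\zeta\,(-1)^{k\cdot(B_j,\dots,B_T)}.$$
Set $W_j=(X_j,k,\xi_k^{(j)})$, with $k$ uniformly random. Draw $J$ uniformly from $[T]$, independently of everything else, and let $X=(J,X_J)$ and $W=(J,W_J)$. Then $X$ is a function of $W$, and $W$ takes $2T\cdot2^{tT}\le2T(2T^2)^T$ values.

2. **The deficiency.** Consider the problem of naming some $(j,k)$ together with the value of $\xi^{(j)}_k$. The success probability is one under $W$. It is $1/2$ under $X$, because $\zeta$ is independent of $X$ and the blocks. So $\Delta\ge1/2$. Simulating $W$ by drawing $k$ and guessing the sign gives $\Delta\le1/2$.

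3. **One more block nearly replaces the sign.** Condition on a value of $X_j$. Apply lemma C.1 with $\rho=1$ and $m=2^{t(T-j+1)}$, comparing the covariates $B_j$ and $(k,\xi_k^{(j)})$. Use
$$F_g(z)=\max_{g'}\Big|\sum_k(-1)^{k\cdot(g,g')}z_k\Big|,$$
where $g$ is a value of $B_j$ and $g'$ ranges over the values of the later blocks. These functions are $1$-Lipschitz and satisfy the first condition in (7). Parseval's identity gives $\sum_gF_g(z)^2\le m\sum_kz_k^2\le m^2$, so the second condition holds with $b=2^{-t/2}m\le m/T$. Averaging over $X_j$, every Lipschitz cost with values in $[0,1]$ satisfies
$$\theta_c^L(W_j)\le\theta_c^L(X_{j+1})+\frac1{2T}.$$

4. **Telescoping.** For every such cost,
$$\theta^L_c(W)-\theta^L_c(X)=\frac1T\sum_{j=1}^T\big[\theta^L_c(W_j)-\theta^L_c(X_j)\big]\le\frac{\theta^L_c(X_{T+1})-\theta^L_c(X_1)}T+\frac1{2T}\le\frac3{2T}.\qquad∎$$
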